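# Backpropagation in the Fork-Join Lambda-Calculus with Doubly Logarithmic Span Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel, Mazza and Pagani proved that backpropagation extends to the simply typed λ-calculus with a constant-factor overhead in rewriting steps, given a special rule for factoring linear functions. Their theorem and its successors for higher-order recursive languages bound the total work, but not the span, or parallel running time. We bound both. If a call-by-value program with $n$ real parameters runs with work $W$ and span $S$, we compute its gradient with work $O(W+n)$ and span $O((S+\log n)\log\log(W+n))$. The program may use closures, recursion and conditionals. The gradient program is written in the same strict, pure, deterministic language, and the constants are absolute. If the gradient program may use futures, its span becomes $O(S+\log n)$.

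## 1 Introduction

Training a neural network means computing gradients, usually on parallel hardware. The cost of a parallel computation has two components: its *work*, the number of operations, and its *span*, the length of the longest chain of dependent operations. A theory of differentiable programming should control both.

For computational graphs this has long been achieved. The gradient of a circuit has a circuit of proportional size [1] and, simultaneously, of proportional depth [9]. A higher-order program, however, discovers its graph while running, and the cost of reversing that graph must also be counted.

The main theorem of Brunel, Mazza and Pagani [4] concerns work. If a simply typed term reduces to a graph $G$ in $k$ steps, then its transform yields the gradient in $O(k+|G|)$ steps. This holds along a particular reduction, which uses the *linear factoring* rule $f\,a+f\,b\to f(a+b)$. The cost of finding redexes is not counted, and parallel execution is suggested but not analysed.

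We define a compositional transformation and a fixed backward pass that together compute the gradient with

$$\text{work } O(W+n)\qquad\text{and}\qquad\text{span } O\big((S+\log n)\log\log(W+n)\big)$$

(Theorem 9). This improves on [4] in three respects.

1. The span is preserved up to a doubly logarithmic factor, and up to a constant if the target has futures. This is the main contribution.
2. The bounds hold for ordinary call-by-value evaluation, with all bookkeeping counted. No factoring rule, mutation, atomic instruction or randomness is used.
3. The source language is Turing-complete and is also the target, so the construction can be iterated (Corollary 10).

Our cost model differs from the rewriting model of [4]; Sect. 7 compares them. We do not prove that the factor $\log\log(W+n)$ is necessary.

**Related work.** Krawiec et al. [11] obtain constant overhead in sequential time for a higher-order language, using mutable arrays. The closest works to ours are two papers by Smeding and Vákár.

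1. In [17], the transformation of [4] is turned into a task-parallel algorithm with mutable state. Its complexity guarantee concerns work.
2. In [16], sparse cotangents, amortisation and closure conversion give constant work overhead, with mutation removing the last logarithmic factors. The formal analysis of the parallel case is left open. The authors note that span cannot be preserved if replication takes constant time. We use binary forks, so replication has logarithmic span.

Schenck et al. [14] preserve work and span for a non-recursive second-order array language, using accumulators and with program-dependent constants. We know of no earlier span theorem for higher-order recursive programs.

Several ingredients are borrowed. Identifying the cotangent of a closure with that of its environment is due to Pearlmutter and Siskind [13]. Our tapes are categorical combinators [6], transposed as in Elliott [7]. Charging the consumption of a cotangent to its creation follows [16], and we do not regard the work bound alone as new. We also use heavy paths [15], pipelining with futures [3], and a halving recursion with the same recurrence as the sorting algorithm of [5].

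**Contents of the paper.** Sect. 2 explains the difficulty and Sect. 3 our solution. Sect. 4 fixes the calculus, and Sect. 5 contains the results. Sect. 6 treats an example and Sect. 7 concludes. The longer proofs are in the appendix.

## 2 A Short Course in Parallel Backpropagation

### 2.1 Reads become additions

Store parameters $r_0,\dots,r_{n-1}$ in a balanced binary tree, and consider

$$y=\sum_{i<n}a_i\,r_{p(i)},\tag{1}$$

where the coefficients $a_i$ and the indices $p(i)$ are data. The lookups run in parallel, and their results are summed along a balanced tree. This takes work $O(n\log n)$ and span $O(\log n)$.

In the backward pass, lookup $i$ contributes $a_i$ to address $p(i)$. Contributions to the same address must find each other, although they come from unrelated threads.

### 2.2 Three ways of adding

*Mutable accumulators* let each thread add to a shared cell. If updates to one cell are serialised and all the $p(i)$ are equal, this takes time $n$.

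*Eager addition* stores cotangents as sparse trees and merges them at each join. Let $p$ reverse the bits of $i$. At level $j$ of the summation, both trees are complete to depth $j$, so merging them has span at least $j$. The total span is of order $\log^2 n$.

*Delayed addition* keeps contributions in a bag and divides the bag when an address bit is examined. At depth $j$ a bag holds $n/2^j$ contributions, so the total is again of order $\log^2 n$.

The two pure methods thus lose a factor $\log W$, because they synchronise many threads to make one step of progress.

## 3 Our Approach to Parallel Backpropagation

The forward pass records a *tape*, a linear program with the same sequential and parallel structure as the run. The transposed tape can be evaluated in $O(S)$ synchronous rounds. We must avoid a global synchronisation in each round.

To do so, we use the equation behind linear factoring in the opposite direction:

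$$f(c+c')\ \longrightarrow\ f(c)+f(c').$$

Over $b$ rounds, the computation separates into independent tasks of at most $16^b$ steps each. If a task holds many more than $16^b$ contributions, we divide them into groups of about that size. We run a separate copy of the task on each group, and add the results afterwards. Each copy has enough contributions to pay for its steps, and is small enough to synchronise in span $O(b)$. Halving $b$ recursively gives the span recurrence $\Phi(b)=2\Phi(b/2)+O(b)$, so the overhead is $\log b$.

Regrouping at every scale would also multiply the work by $\log b$. We therefore move contributions only in large *chunks*. Finally, we apply the method to windows of $O(\log^2W)$ rounds, exposing in each window only the contributions it will consume. This gives the overhead $\log\log W$.

## 4 The Fork-Join Calculus

**Terms and values.** We use an untyped calculus with de Bruijn indices:

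$$t,u::=x_i\mid\lambda.t\mid t\,u\mid\langle t,u\rangle\mid\pi_1t\mid\pi_2t\mid k\mid f(t)\mid\mathsf{if}\ t\ \mathsf{then}\ u\ \mathsf{else}\ u'.$$

A constant $k$ is a real or an integer, and a conditional tests whether a number is positive. There are finitely many primitives $f$. The real ones are differentiable functions on tuples and include $+$ and $\cdot$. As in [4], transformed programs may use symbols $\partial_if$ for their partial derivatives. The integer primitives are $+,-,\times$ and division. Our bookkeeping uses only integers of $O(\log(W+n))$ bits.

Values are constants, pairs of values and closures $(\lambda.t,\rho)$. Environments are nested pairs, with $\langle\rho,v\rangle$ binding $x_0$ to $v$. Recursion, local definitions and immutable datatypes are encoded as usual. The source terms of [4] embed by erasing types.

**Cost semantics.** Evaluation is by value, with costs in the style of Blelloch and Greiner [2].

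- A constant or abstraction costs $1$, and $x_i$ costs $i+1$, in both work and span.
- A projection or primitive adds $1$ to the costs of its argument.
- The components of a pair run in parallel. The work is $1+W_1+W_2$ and the span is $1+\max(S_1,S_2)$.
- An application $t\,u$ has the costs of $\langle t,u\rangle$, plus those of the function body.
- A conditional adds $1$ to the costs of its test and chosen branch.

In any fixed closed program, variable lookups cost $O(1)$. We therefore describe such programs in prose. Logarithms are binary, and are read as at least $1$ inside asymptotic bounds.

**Runs.** A *run* evaluates $t$ to a real $y$ in an environment $\langle\rho,\mathbf r\rangle$. Here $\rho$ is closure-free data and $\mathbf r\in\mathbb R^n$ holds the parameters. We pad $n$ to $2^h$ and store $\mathbf r$ as a perfect binary tuple, with entries $r_\alpha$ for $\alpha\in\{1,2\}^h$.

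A run is *regular* if all nearby parameter vectors lead to the same branches. By continuity, this holds whenever no conditional tests the real number $0$. In particular, it holds for all the programs of [4]. See [12] for the behaviour of automatic differentiation at other points.

**Data structures.** We use the following published result.

**Lemma 1** (Kaplan and Tarjan [10]). *There is a strict, purely functional representation of lists in which concatenation, and insertion and removal at either end, take worst-case constant time.*

We call these lists *deques*. A *tree* is a full binary tree with data at its leaves. Its nodes cache heights, leaf counts and sizes. Mapping, filtering and summing over a tree take linear work and span proportional to its height.

**Lemma 2** (bags). *Fix $\ell\ge1$. Multisets of $2^{O(\ell)}$ elements can be represented by trees of height $O(\ell)$, called bags, with the following costs. The union of $K$ bags held in a tree of height $\eta$ has span $O(\eta+\ell)$. If each bag is used at most once, the amortised work is $O(1)$ for a singleton and $O(K)$ for a union.*

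## 5 The Backpropagation Transformation

*Tapes* are data structures generated by

$$E::=\mathsf{id}\mid\mathsf 0\mid\pi_1\mid\pi_2\mid\mathsf{lin}_{p,q}\mid E;E'\mid E\parallel E'\qquad(p,q\in\mathbb R).$$

The first five forms are *atoms*. Each node caches the size $|E|$ and the *duration* $d(E)$. Atoms have duration $1$, and

$$d(E;E')=1+d(E)+d(E'),\qquad d(E\parallel E')=2+\max(d(E),d(E')).$$

Thus $d(E)\le2|E|$.

A *cotangent* is a finitely supported function $c:\{1,2\}^*\to\mathbb R$. Write $\delta_\alpha$ for the basis vectors, $\varepsilon$ for the empty word, and $c|_i(\alpha)=c(i\alpha)$. A tape acts linearly on cotangents:

$$\mathsf{id}^*c=c,\qquad\mathsf 0^*c=0,\qquad\pi_i^*\delta_\alpha=\delta_{i\alpha},\qquad\mathsf{lin}_{p,q}^*c=c(\varepsilon)(p\delta_1+q\delta_2),$$

$$(E;E')^*c=E^*(E'^*c),\qquad(E\parallel E')^*c=E^*(c|_1)+E'^*(c|_2).$$

The transformation $\mathbf D$ makes a term return its value together with a tape.

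| Term | Transform | Closed auxiliary function |
|---|---|---|
| $x_i$ | $\langle x_i,\ \pi_1;\cdots;\pi_1;\pi_2\rangle$, with $i$ copies of $\pi_1$ | |
| $k$ | $\langle k,\mathsf 0\rangle$ | |
| $\lambda.t$ | $\langle\lambda.\mathbf Dt,\mathsf{id}\rangle$ | |
| $\langle t,u\rangle$ | $\mathsf{pair}\langle\mathbf Dt,\mathbf Du\rangle$ | $\langle\langle v,E\rangle,\langle v',E'\rangle\rangle\mapsto\langle\langle v,v'\rangle,E\parallel E'\rangle$ |
| $t\,u$ | $\mathsf{app}\langle\mathbf Dt,\mathbf Du\rangle$ | $\langle\langle g,E\rangle,\langle v,E'\rangle\rangle\mapsto\langle w,(E\parallel E');E''\rangle$, where $\langle w,E''\rangle=g\,v$ |
| $\pi_it$ | $\mathsf{proj}_i(\mathbf Dt)$ | $\langle v,E\rangle\mapsto\langle\pi_iv,\ E;\pi_i\rangle$ |
| $f(t)$ | $\mathsf{prim}_f(\mathbf Dt)$ | $\langle v,E\rangle\mapsto\langle f(v),\ E;J_f(v)\rangle$ |
| $\mathsf{if}\ t\ \mathsf{then}\ u\ \mathsf{else}\ u'$ | $\mathsf{if}\ \pi_1(\mathbf Dt)\ \mathsf{then}\ \mathbf Du\ \mathsf{else}\ \mathbf Du'$ | |

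For an integer primitive, $J_f(v)=\mathsf 0$. For a real primitive on right-nested $k$-tuples, $J_f(v)=J[\partial_1f(v),\dots,\partial_kf(v)]$, where

$$J[p]=(\mathsf{id}\parallel\mathsf 0);\mathsf{lin}_{p,0},\qquad J[p,\mathbf q]=\big(\pi_1\parallel(\pi_2;J[\mathbf q])\big);\mathsf{lin}_{p,1}.$$

### 5.1 Backpropagation on Tapes

*States* are terms $\sigma::=c\mid E(\sigma)\mid\sigma\oplus\sigma'$ with cotangents at their leaves. A tape counts as one node in the size and height of a state. The rules are

$$E(c)\to E^*c\quad(E\text{ an atom}),\qquad(E;E')(c)\to E(E'(c)),$$

$$(E\parallel E')(c)\to E(c|_1)\oplus E'(c|_2),\qquad c\oplus c'\to c+c'.$$

A *round* fires all redexes of a state. Inspection of the rules gives the following facts.

- $E(c)$ becomes the leaf $E^*c$ after exactly $d(E)$ rounds and at most $2|E|$ firings.
- A round increases the height by at most one.
- The form of a state evolves independently of its cotangents. The leaves after $b$ rounds depend linearly on the initial leaves.

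The *finish time* of a subterm is the round after which it is a leaf. It is computed bottom-up, adding $d(E)$ at a node $E$ and adding $1$ to the maximum at a node $\oplus$. A subterm that finishes within $b$ rounds has height at most $b$.

We represent cotangents by *sums*. A sum is a bag of *items*. An item is either a real $a$, denoting $a\delta_\varepsilon$, or a tagged sum $(i,c)$, denoting $\pi_i^*c$. The *size* of a sum counts its items at all nesting depths. Every sum will be used at most once.

**Lemma 3.** *On sums of size $2^{O(\ell)}$, a firing has span $O(\ell)$, has amortised work $O(1)$, and creates at most four items.*

*Proof.* Addition is union, and $\pi_i^*c$ is the singleton $\{(i,c)\}$. For $\mathsf{lin}_{p,q}$, add the top-level reals to get $a$, and return $\{(1,\{pa\}),(2,\{qa\})\}$. To obtain $c|_1$ and $c|_2$, unite the sums under the top-level tags $1$ and $2$ respectively. These last two operations consume the items they inspect, so the inspection can be charged to the creation of those items. The remaining rules take constant time. Now apply Lemma 2. ∎

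Structural recursion on $E$ with $\ell\approx\log|E|$ would give span $O(d(E)\log|E|)$. To do better, fix an integer $H$ exceeding a sufficiently large absolute constant, and put $m=H^5$ and $\ell=\lceil\log H\rceil$. A *chunk* is a sum of size $O(m)$. It is *full* if its size is at least $m$, and *light* otherwise. A *pack* consists of one light chunk, possibly empty, and a balanced tree of zero or more full chunks. It denotes their total.

**Lemma 4** (short runs). *Let $\sigma$ have height at most $H$, with packs of total size $X\le2^{O(H)}$ at its leaves. Let $b\le H$, and let $F$ be the number of firings in the next $b$ rounds. The state after these rounds can be computed with span $O(H\log H)$ and amortised work $O(|\sigma|+F+X/H)$, creating $O(F+X/H)$ items.*

For longer runs, fix $L\ge2$ and put $B=L^2$. A *long sum* is a sum in which, at every nesting level, a largest item is stored separately as the *head*. The other items form a bag with parameter $L$.

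**Lemma 5** (windows). *Let $\sigma$ have height $O(B)$, with long sums at its leaves. Let $b=O(B)$, and let $F$ be as above. Suppose that $|\sigma|$, $F$ and the total size of the sums are $2^{O(L)}$. The state after $b$ rounds, again with long sums, can be computed with span $O(B\log B)$. For some $X\ge0$, the computation consumes $X$ items of long sums, creates at most $X/2+O(|\sigma|+F)$ such items, and has amortised work $O(X+|\sigma|+F)$.*

We call one application of Lemma 5 a *window*.

**Proposition 6.** *A fixed program, given $E$ and $h$, computes the $n=2^h$ numbers $(E^*\delta_\varepsilon)(2\alpha)$, for $\alpha\in\{1,2\}^h$, with work $O(|E|+n)$ and span $O((d(E)+h)\log\log(|E|+n))$.*

*Proof.* Set $L=\lceil\log(|E|+n)\rceil+1$ and $B=L^2$, so that $B=O(|E|+n)$. Define $I_0=\mathsf{id}$, $I_{j+1}=I_j\parallel I_j$ and $R=\mathsf 0\parallel I_h$. After $h+1$ rounds, the right subtree of $R(c)$ has one leaf for each $\alpha$. The top-level reals of that leaf add up to $c(2\alpha)$.

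If $d(E)+h\le B$, apply Lemma 4 to $R(E(\{1\}))$ with $b=d(E)+h+1$ and $H=b+O(1)$, and add up these reals. Since $\log H=O(\log L)$, the bounds follow.

Otherwise, we define a procedure $\mathsf{back}(E,g)$ computing $E^*g$ on long sums. We call it on $\{1\}$ and use one more window for $R$.

*The procedure.* Call a tape *big* if its duration exceeds $B$. A *cut* is a tape $E';E''$ with both factors big. On a cut, return $\mathsf{back}(E',\mathsf{back}(E'',g))$. On a tape that is not big, use one window.

In the remaining case, explore $E$ from its root. A proper subtape reached is

- left alone if it is not big;
- declared a *hole* if it is big and either is a cut or has duration at most $d(E)-B$;
- explored further otherwise.

The exploration has depth at most $B$. No explored node is a cut, so any two holes lie on different sides of some $\parallel$.

Let $d'(e)$ be the duration of a subtape $e$ after replacing its holes by $\mathsf{id}$. Every explored $e$ satisfies

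$$d'(e)\le d(e)-d(E)+3B.$$

Indeed, the right-hand side is at least $2B+1$, while unexplored children have $d'\le B$. For explored children, use induction, noting that in a sequential composition the other child is then not big and is unchanged. In particular $d'(E)\le3B$. Hence each hole receives its argument in fewer than $3B$ rounds, whatever fills the other holes.

Let $Y$ be a sequential composition of $O(B)$ identities with $d(Y)\ge3B$. Replace each hole $E_j$ by $\mathsf{id}_j;Y$, where $\mathsf{id}_j$ is an identity carrying a pointer to $E_j$. Run this padded tape on $g$ for $3B$ rounds, in one window. Each $\mathsf{id}_j$ is now an unfired node of the state, with only identity tapes and one leaf $g_j$ below it. In parallel, replace every $g_j$ by $\mathsf{back}(E_j,g_j)$. A second window finishes the run.

For correctness, interpret $\mathsf{id}_j$ as $E_j^*$. The initial state then denotes $E^*g$. So does the state after the first window, because no $\mathsf{id}_j$ has fired. The replacement moves $E_j^*$ down through identities, which preserves the denotation.

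*Work.* All recursive calls are on big tapes. Those without subcalls are on disjoint subtapes with at least $B/2$ nodes. So there are $O(1+|E|/B)$ of them, and no more calls with several subcalls. Suppose a call on $e$ has exactly one subcall, on $e_1$. Then either $e_1$ is a cut, and so has two subcalls, or at least $B/2$ nodes of $e$ lie outside $e_1$. These sets of nodes are disjoint for different calls. There are therefore $O(1+|E|/B)$ calls in all.

It follows that padding adds $O(|E|+B)$ nodes, and that $\sum(|\sigma|+F)=O(|E|+n)$ over all windows. Each window increases the number of live items by at most $O(|\sigma|+F)$. Inductively this number stays $O(|E|+n)$, so the size hypothesis of Lemma 5 always holds. An item is consumed at most once, whence

$$\sum X\le1+\tfrac12\sum X+O(|E|+n).$$

The total work is thus $O(|E|+n)$.

*Span.* Let $\nu(e)$ be the greatest number of calls along a dependency chain of $\mathsf{back}(e,\cdot)$. For big $e$, we claim that $\nu(e)\le4d(e)/B-2$, and that $\nu(e)\le4d(e)/B-3$ if $e$ is a cut. For a cut, add the bounds for its two factors, plus one. Otherwise, each hole is a cut or has duration at most $d(e)-B$, so it has $\nu\le4d(e)/B-3$. The holes run in parallel, which gives the claim. If there is no hole, then $\nu(e)=1$.

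Each call has span $O(B\log B)$, excluding its subcalls. The total is $O((d(E)+B)\log L)$, and $B<d(E)+h$. ∎

A *future* starts a computation and immediately returns a handle to it. Reading the handle waits for the result. With futures, span means completion time on unboundedly many processors, and eager addition can be pipelined as in [3].

**Proposition 7.** *With futures, the numbers of Proposition 6 can be computed with work $O(|E|+n)$ and span $O(d(E)+h)$.*

*Proof.* Represent a cotangent by a *trie*: a future resolving to nil or to a node $(a,c_1,c_2)$, where $c_1,c_2$ are tries. Such a node denotes $a\delta_\varepsilon+\pi_1^*c_1+\pi_2^*c_2$. Evaluate $E^*$ by structural recursion, forking at $\parallel$.

Addition returns a future that reads both roots. If one is nil, it returns the other. Otherwise it replaces the two nodes by one and starts the additions of their children. This last case decreases the number of nodes, and the other operations create $O(|E|)$ nodes in all. The work is therefore $O(|E|)$.

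Fix a large constant $\gamma$. Call a trie *$\theta$-timely* if its futures at depth $k$ resolve by time $\theta+\gamma k$. An atom, a restriction $c|_i$ or an addition, started by time $\theta$ on $\theta$-timely arguments, returns by time $\theta+\gamma$ with a $(\theta+\gamma)$-timely result. For atoms and restrictions this is immediate. For addition, induction on $k$ shows that the calls at depth $k$ have started, and their arguments have resolved, by time $\theta+\gamma k$.

By induction on $E$, all tries are $O(d(E))$-timely. They have depth $O(d(E))$, so every future resolves by time $O(d(E))$. Reading out the result adds work $O(n)$ and span $O(h+1)$. ∎

### 5.2 Backpropagation on Higher-Order Programs

**Lemma 8.** *Suppose a run of $t$ returns $y$ with work $W$ and span $S$. In the same environment, $\mathbf Dt$ returns $\langle y,E\rangle$ with work $O(W)$ and span $O(S)$, where $|E|=O(W)$ and $d(E)=O(S)$. If the run is regular, then $\partial y/\partial r_\alpha=(E^*\delta_\varepsilon)(2\alpha)$.*

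*Proof.* Proceed by induction on evaluation, relating each value to the one obtained by applying $\mathbf D$ to the bodies of its closures. The auxiliary functions are closed, and no source subterm is placed under a new binder. Each rule thus adds $O(1)$ steps and tape nodes, or $O(i+1)$ for $x_i$. Parallel premises remain parallel, and their tapes are combined by $\parallel$. This gives the four bounds.

For a value $v$, let $\hat v(\beta)$ be the real found at address $\beta$ in $v$, or $0$ if there is none. Here a closure is read as its environment. By regularity, the evaluation derivation has the same form for all nearby parameters. Write $\partial$ for $\partial/\partial r_\alpha$ and $c\cdot w=\sum_\beta c(\beta)w(\beta)$.

We claim that whenever a subevaluation in environment $\rho'$ produces $v$ and tape $E$, the coordinates of $\hat v$ are differentiable and

$$c\cdot\partial\hat v=(E^*c)\cdot\partial\hat\rho'\qquad\text{for every cotangent }c.$$

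For constants and integer primitives, both sides vanish. Variables, projections and pairs follow from the definition of $E^*$. For an abstraction, $\hat v=\hat\rho'$. For a real primitive, the claim is the chain rule. A conditional locally equals its chosen branch.

In an application, the body runs in the environment that pairs the closure's environment with the argument. The tape $E\parallel E'$ relates this environment to $\rho'$, as in the case of pairs. Composing with the tape of the body proves the claim.

Finally, take $c=\delta_\varepsilon$. The derivative of the initial environment is $\delta_{2\alpha}$. ∎

Let $\mathsf{grad}(t)$ evaluate $\mathbf Dt$ and pass its tape, together with $h$, to the program of Proposition 6. Lemma 8 and Propositions 6 and 7 give our main result.

**Theorem 9.** *Let $t$ be any term, and suppose it has a regular run at $\mathbf r\in\mathbb R^n$ with work $W$ and span $S$. Then $\mathsf{grad}(t)$ returns the value and the gradient of $t$ at $\mathbf r$ with*

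$$\text{work }O(W+n)\qquad\text{and}\qquad\text{span }O\big((S+\log n)\log\log(W+n)\big).$$

*If futures are allowed in the backward pass, the same work bound holds with span $O(S+\log n)$. The constants depend only on the arities of the primitives.*

**Corollary 10.** *Suppose in addition that the $\partial_if$ are differentiable and have symbols for their own partial derivatives. Then the product of the Hessian of $t$ at $\mathbf r$ with a vector $\mathbf v$ can be computed, without futures, with work $O(W+n)$ and span $O((S+\log n)(\log\log(W+n))^2)$.*

*Proof.* Runs near a regular run are regular. Hence the program that takes the inner product of $\mathbf v$ with the gradient returned by $\mathsf{grad}(t)$ computes $\mathbf v\cdot\nabla t$ near $\mathbf r$. The backward pass branches only on integers, so the run of this program is regular too. Apply Theorem 9 to it. ∎

## 6 An Example: Embedding Layers

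Program (1) is a scalar embedding layer: it looks up one learned parameter for each token $p(i)$. Its gradient is the weighted histogram

$$\frac{\partial y}{\partial r_j}=\sum_{i\,:\,p(i)=j}a_i.$$

Theorem 9 computes this with work $O(n\log n)$ and span $O(\log n\log\log n)$ for every $p$, including both bad cases of Sect. 2.2.

If $p$ is a permutation and $a_i=i$, the gradient is $p^{-1}$. Differentiating a program that only performs lookups thus yields a pure algorithm for inverting permutations. Its work and span equal those of the Cole–Ramachandran sorting algorithm [5], which uses mutable arrays. Any general improvement of our span overhead at linear work would give a purely functional inversion algorithm with work $O(n\log n)$ and span $o(\log n\log\log n)$.

## 7 Conclusion and Perspectives

**On cost models.** We count call-by-value steps and charge for walking through the environment, in both source and target. If lookups instead cost one unit, Theorem 9 holds with constants that also depend on the largest variable index of $t$. The calculus of [4] has unit-cost lookups and permits reduction under abstractions, which can be shorter than call-by-value evaluation. Our theorem therefore does not imply their statement about such reductions. It also does not cover arrays with constant-time indexing.

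**On optimality.** Goodrich, Jacob and Sitchinava [8] prove an $\Omega(\log n\log\log n)$ span bound for implementing butterfly networks with binary forks and no atomic operations. This suggests that our factor may be unavoidable without futures. It is not a lower bound for gradients, since a gradient program need not implement a prescribed network. We leave that question open.

## A Appendix

### A.1 Proofs of Section 4

**Proof of Lemma 2.** Call a tree *balanced* if the leaf counts of siblings differ by at most one. A tree with $K$ leaves and height $\eta\ge1$ can be *rebuilt* as a balanced tree with work $O(K)$ and span $O(\eta)$. To do so, halve the interval of leaf ranks in parallel until its length is at most $2\eta$. Each of the resulting $O(K/\eta)$ intervals can be listed and arranged sequentially in $O(\eta)$ steps. The bounds follow because $\log K\le\eta<K$.

A bag consists of a tree of fewer than $\ell$ *loose* elements and an AVL tree of *blocks*. A block is a tree with between $\ell$ and $2\ell-1$ elements. The total height is $O(\ell)$. A union has two stages.

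1. Glue the loose trees along the given tree of arguments. If there are at least $\ell$ loose elements, rebuild the result, and make its maximal subtrees with fewer than $2\ell$ leaves into new blocks.
2. Choose an argument with the most blocks. Glue together the other arguments' block trees and the new blocks, and rebuild, treating blocks as leaves. Concatenate the result with the chosen AVL tree, in $O(\ell)$ steps if both are nonempty.

The span is $O(\eta+\ell)$. Beyond $O(K)$, the work has three sources.

- Forming blocks costs $O(1)$ per element, once for each element.
- Rebuilding costs $O(1)$ per block involved. When an old block is involved, the number of blocks in its bag at least doubles. This happens $O(\ell)$ times per block.
- A nontrivial concatenation occurs only in a union that creates a block or reduces the number of bags having blocks. That number increases only when a block is created, so there are at most two concatenations per block.

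Each block has at least $\ell$ elements, so all three costs are $O(1)$ per singleton created. ∎

### A.2 Proofs of Section 5

**Proof of Lemma 4.**

*Repacking.* A tree of $K$ chunks, of height $\eta$, is turned into a pack as follows. Keep the full chunks. List the nonempty light chunks, and group them by the value of $\lfloor o/2m\rfloor$, where $o$ is the total size of their predecessors in the list. Each group has size below $3m$, and each but the last has size above $m$. Unite each group, and arrange all full chunks in a balanced tree. Using searches on cached sizes, this takes amortised work $O(K\log K)$ and span $O(\eta+\ell)$. It creates no items.

To fire a rule on packs, apply it to each chunk and repack. For $\oplus$, just repack. A chunk formed by repacking has size below $3m$ and then gains at most four items per round. In our applications, packs start with size at most one and last for at most $2H$ rounds. All chunks therefore have size $O(m)$.

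*Codes.* Call a leaf *heavy* if its pack has a full chunk, and *light* otherwise. Call a node $\oplus$ *branching* if neither child is a light leaf. Every other internal node is viewed as a unary *frame*: $E(\cdot)$, $\cdot\oplus C$ or $C\oplus\cdot$, with $C$ a light leaf.

A *code* consists of a *base* and a deque of the frames above it, innermost first. The base is a leaf, or a branching node with two codes as children. Nodes store their finish times, and codes store their numbers of full chunks.

If a child of a branching node becomes a light leaf, that node becomes a frame. We place it between the other child's deque and its own deque, which takes constant time by Lemma 1. Conversion between a state and its code takes linear work and span proportional to the height.

*The algorithm.* The following three procedures advance a code $\sigma$ from time $\theta$ to time $\theta+b$. The last two require that the base finishes by time $\theta+b$ and that $\sigma$ does not finish before then.

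**$\mathsf{run}(\sigma,\theta,b)$.** If the base is branching and finishes after $\theta+b$, apply $\mathsf{run}$ to both children in parallel and reassemble the code. Otherwise, return $\sigma$ if it is a leaf. In the remaining case, call $\mathsf{task}(\sigma,\theta,b')$, where $b'$ is the minimum of $b$ and the number of rounds $\sigma$ has left.

**$\mathsf{step}(\sigma,\theta,b)$.** If $b=1$, there is exactly one redex; fire it. Otherwise apply $\mathsf{run}$ for $\lfloor b/2\rfloor$ rounds, and then for $\lceil b/2\rceil$ rounds.

**$\mathsf{task}(\sigma,\theta,b)$.** Let $N$ be the number of full chunks and $M=16^b$. If $N\le2M$, call $\mathsf{step}$. This test takes $O(\log N)$ steps, since we may stop multiplying once $N$ is exceeded. Otherwise *share out* the chunks:

1. Keep at most $b$ innermost frames of the outer deque and set the rest aside. Expand the remaining code into a state $\sigma_0$.
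2. Divide the full chunks into $Q=\lfloor N/M\rfloor$ groups of at most $2M$. Make $Q$ copies of $\sigma_0$, each keeping one group of chunks at their original leaves. The light chunks go to the first copy only.
3. In parallel, convert each copy to a code, call $\mathsf{step}$, and expand the result.
4. The results all have the same form. For each leaf position, collect its chunks from all copies and repack them. Convert to a code and restore the frames set aside.

Frames hold no full chunks, and each frame takes at least one round. So $\sigma_0$ contains all the full chunks and all the firings of these $b$ rounds, and its copies satisfy the requirement of $\mathsf{step}$. Its height is at most $2b$ initially and at most $3b$ throughout. It thus has at most $8^b$ leaves at any time, and at most $b\,8^b\le M$ firings.

Sharing out is correct by linearity. The descent in $\mathsf{run}$ is correct because the nodes it passes do not fire. We convert the given state to a code, call $\mathsf{run}$, and expand the result.

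Let $N'$ be the total number of full chunks returned by the copies. In stages 2 and 4, fetch each chunk or leaf independently, by rank or position. Since $Q\,8^b\le N$, sharing out has, apart from the calls to $\mathsf{step}$,

$$\text{work }O\big((N+N')(b+\log(N+N'))\big),\qquad\text{span }O\big(b+\ell+\log(N+N')\big).\tag{2}$$

*Counting items.* Let $Z$ be $X$ plus the number of items created. The *generation* of a call is the number of calls to $\mathsf{step}$ enclosing it, which is at most $\lceil\log H\rceil$.

Consider two tasks of the same generation with the same starting time. They cannot lie in different halves of one step, so they lie in parallel branches. They therefore hold disjoint sets of items. The same holds for tasks with the same ending time, and for the heavy leaves that $\mathsf{run}$ returns unchanged.

Let $P$ be the sum of $N$ over all tasks, plus the sum of $N'$ over all share-outs, plus the number of times $\mathsf{run}$ returns a heavy leaf unchanged. For each time and generation, each of these three counts is at most $Z/m$. Hence

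$$P\le3(H+1)(\lceil\log H\rceil+1)\,Z/m\le Z/H^3.$$

Let $F'$ be the number of firings executed, including those in copies. A share-out adds at most $(Q-1)M\le N$ firings, so $F'\le F+P$. An executed firing involves at most $32$ full and $2$ light chunks, so it creates at most $136$ items. Thus $Z\le X+136(F+Z/H^3)$, which gives

$$Z=O(X+F),\qquad F'=O(F+X/H^3).\tag{3}$$

This proves the bound on created items. Also $F\le H4^H$, so $\log Z=O(H)$.

*Work.* A step with $b\ge2$ contains a further step in each half, since its state has a redex in every round. There are therefore at most $2F'$ steps, and at most as many tasks.

The descent in $\mathsf{run}$ costs $O(1)$ for each task or leaf it reaches. A leaf that is a child of a branching node is heavy, so descents cost $O(1+F'+P)$ in all. The size tests obey the same bound. Firings have amortised work $O(F')$ by Lemma 3, and share-outs cost $O(HP)$ by (2). Including the initial and final conversions, the total is $O(|\sigma|+F+X/H)$.

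*Span.* A step of length $b$ starts with at most $2\cdot16^b$ full chunks and $2^b+2H$ light chunks. Its $b$ rounds contain at most $16^b$ firings. Applying (3) to this call alone shows that it handles $2^{O(b)}H^{O(1)}$ items. By (2), each task it starts has span $O(b+\ell)$, apart from that task's own steps.

A path in its code has at most $b$ branching nodes initially, and gains at most one per round. So its descents have span $O(b)$.

Let $\Phi(b)$ be the greatest span of a step of length at most $b$. Then $\Phi(1)=O(\ell)$ and

$$\Phi(b)\le\Phi(\lfloor b/2\rfloor)+\Phi(\lceil b/2\rceil)+O(b+\ell).$$

Thus $\Phi(H)=O(H\log H)$. The outermost descent, share-outs and conversions add $O(H)$. ∎

**Proof of Lemma 5.** Let $H$ be a sufficiently large constant multiple of $B$. We allow chunks to contain *opaque* items $[g]$. Such an item denotes the long sum $g$ but counts as having size one.

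*1. Find what will be inspected.* A *shape* is $\bot$ or a pair $(s_1,s_2)$ of shapes; put $\bot_i=\bot$. Given a tape $E$, a number $j$ of remaining rounds, and a shape $s$ for its result, we define a shape $\mathrm{sh}(E,j,s)$ for its argument. It is $\bot$ if $j\le0$. Otherwise it is $s$ for $\mathsf{id}$, $\bot$ for $\mathsf 0$, $s_i$ for $\pi_i$, and $(\bot,\bot)$ for $\mathsf{lin}_{p,q}$, while

$$\mathrm{sh}(E;E',j,s)=\mathrm{sh}\big(E',\,j-1,\,\mathrm{sh}(E,\,j-1-d(E'),\,s)\big),$$

$$\mathrm{sh}(E\parallel E',j,s)=\big(\mathrm{sh}(E,j-1,s),\ \mathrm{sh}(E',j-1,s)\big).$$

Give the root of $\sigma$ the shape $\bot$. A node $\oplus$ passes its shape to both children. A node $E(\sigma')$ of shape $s$ gives $\sigma'$ the shape $\mathrm{sh}(E,b-\theta,s)$, where $\sigma'$ finishes after $\theta$ rounds.

This recursion assigns a shape of depth at most $b$ to every leaf arising during the $b$ rounds. Leaves present at the end receive $\bot$. Shapes are shared rather than copied, and tape nodes that do not fire are not explored, so the work is $O(|\sigma|+F)$.

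For $j>0$, computing $\mathrm{sh}(E,j,s)$ has span $O(\min(j,d(E)))$. The tapes along a path of $\sigma$ run during disjoint intervals of rounds, so the total span is $O(B)$.

*2. Expose it.* For a long sum $g$ and a shape $s$, define a state $e(g,s)$ denoting $g$. If $s=\bot$, it is the leaf $\{[g]\}$. Otherwise, take the tree of top-level items of $g$, with the head directly below the root, and put $\oplus$ at its internal nodes. Replace each real $a$ by the leaf $\{a\}$, and each item $(i,g')$ by $\pi_i(e(g',s_i))$. An empty sum gives an empty leaf.

Do this at every leaf of $\sigma$. Let $X$ be the number of items traversed; these are the items consumed.

Passing through a head adds $O(1)$ to the height, and passing through another item adds $O(L)$. An item other than the head has at most half the size of its sum, so the second case occurs $O(L)$ times on a path. Hence $e(g,s)$ has height $O(b+L^2)$, which is at most $H$.

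All its tapes are atoms, so it finishes within $H$ rounds. Evaluate these states in parallel by Lemma 4. We obtain packs of total size $O(X+|\sigma|)$, with work $O(X+|\sigma|)$ and span $O(B\log B)$.

*3. Run.* Apply Lemma 4 to $\sigma$ with these packs at its leaves. Since $H$ is large, the number of items created is

$$O\big(F+(X+|\sigma|)/H\big)\le X/2+O(|\sigma|+F).$$

Call a non-opaque item *old* if it existed before this stage. An item *fits* $\bot$ if neither it nor any item nested in it is old. It *fits* $(s_1,s_2)$ if it is a real, or has the form $(i,c)$ with every item of $c$ fitting $s_i$.

By construction, every top-level item initially fits the shape of its leaf. Each rule preserves this property.

- For $\pi_i$, the new tag is not old, and its contents fit $s_i$.
- For $\parallel$, the contents of items tagged $i$ fit the $i$-th component of the shape.
- For $\mathsf{lin}$, the results contain no old or opaque item, so they fit every shape.
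- The other rules keep the shape or discard the items.

Repacking and sharing out only regroup items belonging to the same leaf, so they preserve the property too.

The arguments of $\parallel$ and $\mathsf{lin}$ have pair shapes, so these rules never meet an opaque item at top level. The computation is therefore correct. Moreover, the final leaves have shape $\bot$, so no old item survives.

*4. Convert back.* The final packs have nesting depth $O(B)$. First compute all sizes, now counting $[g]$ as having the size of $g$. This takes linear work and span $O(B\log B)$.

To convert a collection of items into a long sum, choose as head the largest among its non-opaque items and the heads of its opaque sums. Then do two things in parallel:

- convert the contents of the new head, if it needs conversion;
- convert the other non-opaque items, and then unite them, the remaining heads, and the bags of the opaque sums by a single union.

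A recursive call on a head adds span $O(\log H)$, since the union does not wait for it. Any other recursive call adds span $O(L)$ and at least halves the size, so there are $O(L)$ of these on a path. The outermost level, and the union ending a path, each add $O(L)$. The span is therefore $O(B\log B+L^2)=O(B\log B)$.

The amortised work is linear in the size of the packs, which is $O(X+|\sigma|+F)$. One item of a long sum is created for each surviving non-opaque item. All of those were created in stage 3, so there are at most $X/2+O(|\sigma|+F)$. ∎
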